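# The Price of a One-Step Delay in Online Markov Decision Processes with Continuous States and Actions

Claude

*Autonomous unpublished manuscript*

We study online Markov decision processes (MDPs) with a parametric policy, concave expected average rewards, and bandit feedback. We ask what is lost when the parameter is updated from slightly old data. In the usual models of online learning, a fixed delay costs a constant factor. Here it changes the exponent of the regret. Suppose that the squared Hellinger distance between policies is $O(\|\theta-\theta'\|^\alpha)$, where $1\le\alpha\le2$. If states, actions, and rewards reach the learner $D\ge1$ steps late, the minimax regret over $T$ steps is $T^{(4+\alpha)/(6+3\alpha)}+\sqrt{DT}$, up to logarithmic factors. If only the rewards are late, it is $\sqrt{(D+1)T}$. The four assumptions of Ma, Zhao, Hatano, and Sugiyama (2016) correspond to $\alpha=1$. Under them, a delay of one step therefore raises the minimax regret from $\sqrt T$ to $T^{5/9}$.

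## 1 Introduction

In an online MDP, an agent acts along a single trajectory while the reward function changes arbitrarily. Its regret is the reward lost relative to the best fixed policy (Even-Dar, Kakade, & Mansour, 2009). Ma et al. (2016) treated continuous states and actions by letting the learner choose the parameter of a stochastic policy. They assumed uniform mixing, a policy that is Lipschitz in total variation, bounded rewards, and concave expected average rewards. Their online policy gradient algorithm has regret $O(\sqrt T)$. With bandit feedback, their analysis also needs bounded gradient estimates, for which they bound the policy and state densities from below.

That algorithm uses the data of step $t$ to set the parameter of step $t+1$. If the policy runs on one machine and the learner on another, the data will be late. *Does it matter if they are late by one step?* Following Lancewicki, Rosenberg, and Mansour (2022), we distinguish two kinds of delay:

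- With *delayed reward feedback*, the learner sees states and actions at once and rewards $D$ steps later.
- With *delayed trajectory feedback*, it sees all three $D$ steps later.

In both cases the policy itself is executed on the current state, and the baseline is unchanged.

Earlier results suggest that a fixed delay is harmless. Without a state that carries over between rounds, one can interleave $D+1$ copies of an undelayed algorithm (Weinberger & Ordentlich, 2002; Joulani, György, & Szepesvári, 2013). This also works in episodic MDPs, where sharper bounds are known (Lancewicki et al., 2022; Jin, Lancewicki, Luo, Mansour, & Rosenberg, 2022). On a single trajectory, however, the copies would disturb one another's states.

Without density bounds, the best guarantee we know for our problem with a fixed delay is $\tilde O(T^{2/3})$. It comes from running a bandit convex optimization algorithm (Bubeck, Lee, & Eldan, 2017; Bakhtiari, Jamieson, Lattimore, & Ratliff, 2026) in batches (Arora, Dekel, & Tewari, 2012). For general bandit problems with memory, the exponent $2/3$ cannot be improved (Dekel, Ding, Koren, & Peres, 2014; Suggala, Sun, Netrapalli, & Hazan, 2024). In linear control, regret $\tilde O(\sqrt T)$ is possible for smooth, strongly convex costs (Cassel & Koren, 2020).

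We determine the minimax regret, up to logarithmic factors, for both kinds of delay and every $D$. We assume neither smoothness nor strong concavity.

| Policy model | Delayed rewards, $D\ge0$ | Delayed trajectory, $D\ge1$ |
|---|---|---|
| Lipschitz in total variation | $\sqrt{(D+1)T}$ | $T^{5/9}+\sqrt{DT}$ |
| In addition, Hellinger exponent $\alpha$ | $\sqrt{(D+1)T}$ | $T^{(4+\alpha)/(6+3\alpha)}+\sqrt{DT}$ |
| The case $\alpha=2$ | $\sqrt{(D+1)T}$ | $\sqrt{DT}$ |

The last column is the main result, and its exponent can be read as follows. To compare two parameters at distance $\delta$, the learner can use importance weights on all but a fraction $\delta^\alpha$ of the actions. The variance of this comparison costs $\sqrt{T\delta^{\alpha-2}}$. To see the remaining actions, the learner travels between the two parameters about once in $\delta^{-\alpha}$ steps. If it cannot see its latest action, it pays the square of its speed at every step, or $T\delta^{2+2\alpha}$ in total. Balancing the two costs gives the exponent. A learner that does see its latest actions can time its moves so that the second cost disappears.

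Section 2 defines the problem and section 3 gives the algorithm. Sections 4 and 5 analyze the two kinds of delay. The proofs are in the appendixes.

## 2 Online Markov Decision Process with Delay

An instance consists of the following:

- Borel state and action spaces $S$ and $A$, an initial state, and a transition kernel.
- A known policy density $\pi(a|s;\theta)$ with respect to a fixed measure on $A$. The parameter lies in a compact convex set $\Theta\subset\mathbb R^N$ of diameter $F$.
- Reward functions $r_1,\dots,r_T$, chosen in advance.

At step $t$, the learner $\mathcal A$ chooses $\theta_t\in\Theta$, and $a_t$ is drawn from $\pi(\cdot|s_t;\theta_t)$. Let $0\le D\le T$. With delayed trajectory feedback, $\theta_t$ may depend on private randomness and on $(s_j,a_j,r_j(s_j,a_j))$ for $j<t-D$. With delayed reward feedback, it may also depend on $(s_j,a_j)$ for all $j<t$. For $D=0$, both are ordinary bandit feedback.

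Let $R_{\mathcal A}(T)$ be the learner's expected total reward, and let $R_\theta(T)$ be that of the constant parameter $\theta$. The regret is

$$L_{\mathcal A}(T)=R_{\theta^*}(T)-R_{\mathcal A}(T),\qquad \theta^*\in\operatorname*{argmax}_{\theta\in\Theta}R_\theta(T).$$

We write $P_\theta$ for the state transition kernel under $\theta$ and $d_\theta$ for its stationary distribution. The expected average reward is

$$\rho_t(\theta)=\mathbb E_{s\sim d_\theta,\,a\sim\pi(\cdot|s;\theta)}[r_t(s,a)].$$

Our algorithm does not use the transition kernel. Our lower bounds hold even when it is known.

For a signed measure $\mu$, we write $\langle\mu,f\rangle=\int f\,\mathrm d\mu$, and $\|\mu\|_1$ is its total variation norm. The Euclidean norm is $\|\cdot\|$, and $x_+=\max\{x,0\}$.

## 3 Online Policy Excursion Algorithm

The online policy excursion (OPE) algorithm stays near a slowly changing center and makes short excursions at random times. Its parameters $H,K,\delta,\zeta,\beta,\bar Z,\eta$ are set in section 4.2.

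### 3.1 Algorithm.

Divide time into blocks $B_i=\{(i-1)K+1,\dots,iK\}$, $i\in\mathbb Z$, and let $n=\lceil T/K\rceil$. We replace $r_t$ by zero for $t\le K$, which changes the regret by at most $K$. We also put $r_t=0$ for $t>T$.

A *base learner* with step size $\eta$, given in appendix B, computes a distribution $p_i$ on $\Theta$ from the feedback of blocks up to $i-20$. For $i\le1$, let $p_i=p_1$. We draw $u_i\sim p_i$, let $m_i$ be the mean of $p_i$, and put

$$x_i(u)=m_i+\delta(u-m_i).$$

The base learner tries to maximize the concave functions

$$G_i(u)=\sum_{t\in B_i}\big(\rho_t(x_i(u))-\rho_t(m_i)\big).$$

Contracting toward a center in this way is an idea of Bubeck et al. (2017).

**Excursions.** In advance, place an *alarm* at each integer time independently with probability $1/K$. An excursion starts at $t_0$ if there is an alarm at $t_0$ and none in the preceding $6K$ steps. If $t_0\in B_{j-3}$, its target is $u_j$. For $0\le l\le6K$ and $t=t_0+l\in B_i$, the *nominal parameter* is

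$$\bar\theta_t=m_i+\lambda_t\delta(u_j-m_i),\qquad \lambda_t=\min\{l/K,\ 1,\ 6-l/K\}.\tag{3.1}$$

Outside excursions, $\lambda_t=0$ and $\bar\theta_t=m_i$.

Let $E_i^0$ be the event that $B_{i-7},\dots,B_{i+1}$ contain no alarm. Let $E_i^1$ be the event that an excursion starts in $B_{i-3}$. These events are disjoint. Their probabilities $\kappa_0=(1-1/K)^{9K}$ and $\kappa_1=(1-1/K)^{6K}$ are at least $4^{-9}$. On $E_i^b$, we have $\lambda_t=b$ throughout $B_{i-1}\cup B_i\cup B_{i+1}$.

**Comparing two parameters.** The *bridge policy* from $\theta$ to $\theta'$ is the probability density

$$\tilde\pi(a|s)\propto\min\{\pi(a|s;\theta'),\ (1+1/H)\pi(a|s;\theta)\}.$$

The same truncated policy appears in V-trace (Espeholt et al., 2018). With the convention $0/0=1$, define

$$X_t(\theta,\theta')=r_t(s_t,a_t)\Bigg(\prod_{j=t-H}^t\frac{\tilde\pi(a_j|s_j)}{\pi(a_j|s_j;\theta)}-1\Bigg),$$

$$Y_t(\theta,\theta')=r_t(s_t,a_t)\Bigg(1-\prod_{j=t-H}^t\frac{\tilde\pi(a_j|s_j)}{\pi(a_j|s_j;\theta')}\Bigg).$$

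Both are zero for $t\le K$. While $\theta$ is played, $X_t$ estimates most of $\rho_t(\theta')-\rho_t(\theta)$. While $\theta'$ is played, $Y_t$ estimates the rest.

**One block.** The feedback of block $i$ is a function $\hat G_i$ on $\Theta$ and a number $v_i$. By default both are zero and $\theta_t=\bar\theta_t$. A fair coin selects one of two modes:

1. *Measure.* On $E_i^0$, set
$$\hat G_i(u)=\frac2{\kappa_0}\sum_{t\in B_i}X_t(m_i,x_i(u)).$$
On $E_i^1$, let $v_i$ be $\frac2{\kappa_1}\sum_{t\in B_i}Y_t(m_i,x_i(u_i))$, clipped to $[-\bar Z,\bar Z]$.

2. *Correct.* On $E_i^0\cup E_i^1$, the nominal parameter $\theta$ is one of $m_i$ and $x_i(u_i)$. Let $\theta'$ be the other. Let $B_i^\circ$ be $B_i$ without its first and last $H$ steps. For $t\in B_i^\circ$, play
$$\theta_t=\theta+\zeta\,(U_{t-D-H-1})_+(\theta'-\theta),\qquad U_t=\sum_{j\in B_i^\circ,\,j\le t}\big(X_j(\theta,\theta')-\beta\big).\tag{3.2}$$

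The correction earns back what the base learner loses by updating only once per block. The detours of Gan (2026) serve a similar purpose in bandits with switching costs. We will have $K\ge D$, so OPE runs with delayed trajectory feedback.

### 3.2 Delayed Reward Feedback.

When states and actions are seen at once, we replace the two ramps in equation 3.1 with jumps.

Split the steps $t_0+1,\dots,t_0+H^2$ of an excursion with target $u$ into $H$ *trials* of length $H$. After a trial step $t\in B_i$, label the step *clean* with probability

$$(1-2/H)\,\tilde\pi(a_t|s_t)/\pi(a_t|s_t;\theta_t),\tag{3.3}$$

where $\tilde\pi$ is the bridge from $m_i$ to $x_i(u)$. Steps $t\le0$ are labeled clean independently with probability $1-2/H$.

The value of $\lambda_t$ jumps from 0 to 1 just after the first trial whose steps are all clean. If there is no such trial, it jumps after the last one. The return to 0 is decided in the same way from the steps $t_0+5K+1,\dots,t_0+5K+H^2$. The rest of the algorithm is unchanged. Labels of this kind are used to detect regenerations in Markov chain samplers (Mykland, Tierney, & Yu, 1995).

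## 4 Regret Analysis with Delayed Trajectory Feedback

### 4.1 Assumptions.

The first four assumptions are those of Ma et al. (2016). We state the first in the standard form of Even-Dar et al. (2009) and the second with the Euclidean norm.

**Assumption 1.** There is $\tau\ge1$ such that $\|(d-d')P_\theta\|_1\le e^{-1/\tau}\|d-d'\|_1$ for all $\theta$ and all distributions $d,d'$ on $S$.

**Assumption 2.** For all $s,\theta,\theta'$,
$$\int|\pi(a|s;\theta)-\pi(a|s;\theta')|\,\mathrm da\le C_1\|\theta-\theta'\|.$$

**Assumption 3.** Every $r_t$ takes values in $[0,1]$.

**Assumption 4.** Every $\rho_t$ is concave on $\Theta$.

**Assumption 5.** For a given $\alpha\in[1,2]$ and all $s,\theta,\theta'$,
$$\int\Big(\sqrt{\pi(a|s;\theta)}-\sqrt{\pi(a|s;\theta')}\Big)^2\mathrm da\le C_2\|\theta-\theta'\|^\alpha.$$

For $\alpha=1$, assumption 5 follows from assumption 2, so it is no restriction. As an example, let $a=\theta^\top\phi(s)+\text{noise}$ with bounded features $\phi$. Uniform noise gives $\alpha=1$ and gaussian noise gives $\alpha=2$. Noise with the Beta$(\alpha,\alpha)$ distribution gives the values in between (see Ibragimov & Has'minskii, 1981).

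We write $x\lesssim y$ if $x\le C(\log T)^Cy$, where $C$ depends only on $N,F,\tau,C_1,C_2$. We write $x=\tilde O(y)$ if $|x|\lesssim y$. Since the regret is at most $T$, we may assume that $T$ is large.

### 4.2 Regret Bound with Concavity.

**Theorem 1.** *Under assumptions 1 to 5, with delayed trajectory feedback, the OPE algorithm satisfies*

$$L_{\mathcal A}(T)\lesssim T^{\frac{4+\alpha}{6+3\alpha}}+\sqrt{DT}.$$

We first set the parameters. Let

$$\varepsilon=T^{-10},\qquad H=\lceil160\tau\log T\rceil,\qquad\delta_0=1/\max\{1,C_1FH\}.$$

Take $\delta=\min\{\delta_0,T^{-1/(6+3\alpha)}\}$ if $D\le\sqrt T$, and $\delta=\delta_0$ otherwise. Put

$$K=\lceil\delta^{-\alpha}\rceil+D+H^2,\qquad Z=\sqrt{K(\delta^\alpha+D\delta^2)},\qquad\zeta=1/\max\{7K,\ \delta Z\sqrt n\}.$$

The parameters $\bar Z$ and $\beta$ are $Z$ and $\delta^\alpha+\delta\zeta K$, respectively, multiplied by sufficiently large $\tilde O(1)$ factors. We choose $\eta$ at the end of this section.

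These choices satisfy $\delta^{-(6+3\alpha)}\lesssim T$, $D\lesssim T\delta^4$, $K\lesssim\delta^{-\alpha}+D$, and $T\le nK\lesssim T$. Substitution gives

$$1\le Z\le K,\qquad K\delta^\alpha\lesssim Z,\qquad K\lesssim\delta Z\sqrt n,\qquad K^2\lesssim Z^2\sqrt n.\tag{4.1}$$

Consequently,

$$1/\zeta\lesssim\delta Z\sqrt n,\qquad\beta\lesssim\delta,\qquad K\beta\lesssim Z.\tag{4.2}$$

We split the regret into three terms, as in Even-Dar et al. (2009) and Ma et al. (2016):

$$L_{\mathcal A}(T)=\Big(R_{\theta^*}(T)-\sum_t\rho_t(\theta^*)\Big)+\mathbb E\sum_t\big(\rho_t(\theta^*)-\rho_t(\theta_t)\big)+\Big(\mathbb E\sum_t\rho_t(\theta_t)-R_{\mathcal A}(T)\Big).\tag{4.3}$$

The bounds involve the regret of the base learner, the variation of its distributions, and the size of its objectives:

$$\mathcal R=\mathbb E\sum_{i=1}^n\big(G_i(\theta^*)-\langle p_i,G_i\rangle\big),\qquad\mathcal V=\mathbb E\sum_{i=1}^{n+2}\|p_{i+1}-p_i\|_1,\qquad Q=\mathbb E\sum_{i=1}^n\langle p_i,G_i^2\rangle.$$

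Lemmas 1 to 4 are proved in appendixes A to D.

**Lemma 1.** *The first term of equation 4.3 is $\tilde O(1)$.*

**Lemma 2.** *There is $\Xi_0=\tilde O(1)$ such that, whenever $\varepsilon\le\eta\le1/(\Xi_0K)$,*

$$\max\{\mathcal R,\ Z\mathcal V\}\lesssim1/\eta+\eta(nZ^2+Q).$$

**Lemma 3.** *The second term of equation 4.3 is at most*

$$\mathcal R/\delta-4^{-11}\zeta Q+\tilde O(K\delta\mathcal V+\zeta nZ^2).$$

**Lemma 4.** *The third term of equation 4.3 is*

$$\tilde O\big(1+T\delta^2/K^2+\mathcal V+\zeta nZ^2\big).$$

The usual bound on the third term is the distance traveled by $\theta_t$, which is of order $T\delta/K$ here. Lemma 4 replaces the speed $\delta/K$ by its square. This is possible because, at each time, the learner is nearly as likely to be leaving the center as returning to it.

We now combine the lemmas. By equation 4.1, $1+K\delta\lesssim Z/\delta$. Hence, for some $\Xi_1=\tilde O(1)$,

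$$L_{\mathcal A}(T)\le\Xi_1\Big(K+\frac{T\delta^2}{K^2}+\zeta nZ^2+\frac1{\delta\eta}+\frac\eta\delta(nZ^2+Q)\Big)-4^{-11}\zeta Q.$$

Take $\eta=\delta\zeta/\max\{\Xi_0,4^{11}\Xi_1\}$. This value is allowed in lemma 2, and it makes the coefficient of $Q$ nonpositive. Equations 4.1 and 4.2 then give

$$L_{\mathcal A}(T)\lesssim\frac{T\delta^2}{K^2}+\frac{Z\sqrt n}\delta\lesssim\frac{T\delta^2}{K^2}+\sqrt{T(\delta^{\alpha-2}+D)}.\tag{4.4}$$

If $D\le\sqrt T$, the first term is at most $T\delta^{2+2\alpha}$. Both this and $\sqrt{T\delta^{\alpha-2}}$ are $\tilde O(T^{(4+\alpha)/(6+3\alpha)})$. If $D>\sqrt T$, the first term is at most 1 and the second is $\tilde O(\sqrt{DT})$. This proves theorem 1.

### 4.3 Lower Bound.

No learner improves on theorem 1 by more than logarithmic factors.

**Theorem 2.** *There are absolute constants $c>0$ and $T_0$ with the following property. Let $\alpha\in[1,2]$, $T\ge T_0$, and $1\le D\le T$. There are a policy model and a transition kernel such that every learner with delayed trajectory feedback has*

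$$L_{\mathcal A}(T)\ge c\Big(T^{\frac{4+\alpha}{6+3\alpha}}(\log T)^{-3/2}+\sqrt{DT}\Big)$$

*on some reward sequence. Assumptions 1 to 5 hold with $N=F=\tau=1$, $C_1=3$, and $C_2=2$, and every $\rho_t$ is affine.*

The proof is in appendix G. For the first term, it uses only the fact that $\theta_t$ is chosen without seeing one coordinate of $a_{t-1}$, which is also the state $s_t$. That term therefore remains even if all rewards are reported at once.

## 5 Regret Analysis with Delayed Reward Feedback

To show that the delay is what causes the larger exponent, we analyze the algorithm of section 3.2 with $\alpha=1$ and $\delta=\delta_0$.

**Theorem 3.** *Under assumptions 1 to 4, with delayed reward feedback and $0\le D\le T$, the OPE algorithm satisfies*

$$L_{\mathcal A}(T)\lesssim\sqrt{(D+1)T}.$$

*Every learner has regret at least $c\sqrt{(D+1)T}$ on some instance that satisfies assumptions 1 to 5 for all $\alpha\in[1,2]$.*

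Equations 4.1 and 4.2 remain valid. The following lemma is proved in appendix H.

**Lemma 5.** *For the algorithm of section 3.2, lemmas 1 to 3 still hold, and the third term of equation 4.3 is $\tilde O(1+\mathcal V+\zeta nZ^2)$.*

Thus equation 4.4 holds without its first term. Since $1/\delta=\tilde O(1)$, this gives the upper bound of theorem 3. The lower bound is standard and is included in appendix G.

## 6 Conclusion

For online MDPs with concave expected average rewards, delaying the trajectory by one step changes the minimax exponent from $1/2$ to $(4+\alpha)/(6+3\alpha)$. Every exponent between $1/2$ and $5/9$ occurs. Further delay then costs at most logarithmic factors until $D$ reaches $T^{(2-\alpha)/(6+3\alpha)}$.

These are worst-case rates over policy models with a given $\alpha$, and a particular model may be easier. We have not optimized the dependence on $N$ or $\tau$. The base learner stores $T^{O(N)}$ weights, so an efficient version in high dimension remains to be found.

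## Appendix A: Preliminaries and Proof of Lemma 1

Let $r_t^\theta(s)=\int r_t(s,a)\pi(a|s;\theta)\,\mathrm da$, and let $\mathbf 1_s$ be the point mass at $s$. Define

$$V_t^\theta(s)=\sum_{j\ge0}\big\langle(\mathbf 1_s-d_\theta)P_\theta^j,\ r_{t+j}^\theta\big\rangle.$$

**Proposition 1.** *We have $\|V_t^\theta\|_\infty\lesssim1$ and*

$$\|d_\theta-d_{\theta'}\|_1+|\rho_t(\theta)-\rho_t(\theta')|+\|V_t^\theta-V_t^{\theta'}\|_\infty\lesssim\|\theta-\theta'\|.$$

*Proof.* Assumption 1 gives the first bound. Assumption 2 gives $\|\mu(P_\theta-P_{\theta'})\|_1\le C_1\|\mu\|_1\|\theta-\theta'\|$ for every signed measure $\mu$. The bounds for $d_\theta$ and $\rho_t$ now follow from

$$d_\theta-d_{\theta'}=(d_\theta-d_{\theta'})P_\theta+d_{\theta'}(P_\theta-P_{\theta'}).$$

With $\mu=\mathbf 1_s-d_\theta$ and $\mu'=\mathbf 1_s-d_{\theta'}$,

$$\mu P_\theta^j-\mu'P_{\theta'}^j=(\mu-\mu')P_{\theta'}^j+\sum_{l<j}\mu P_\theta^l(P_\theta-P_{\theta'})P_{\theta'}^{j-1-l}.$$

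Its norm is $\tilde O((j+1)e^{-j/\tau}\|\theta-\theta'\|)$. Summing over $j$, and using that $r_t^\theta$ is Lipschitz in $\theta$, gives the last bound. ∎

Given the past, $s_t$, and $\theta_t$, the expectation of $r_t(s_t,a_t)+V_{t+1}^{\theta_t}(s_{t+1})$ is $\rho_t(\theta_t)+V_t^{\theta_t}(s_t)$. Summing over $t$ shows that every learner satisfies

$$\mathbb E\sum_t\rho_t(\theta_t)-R_{\mathcal A}(T)=-\mathbb EV_1^{\theta_1}(s_1)+\sum_{t\ge2}\mathbb E\big[V_t^{\theta_{t-1}}(s_t)-V_t^{\theta_t}(s_t)\big].\tag{A.1}$$

Taking $\theta_t\equiv\theta^*$ proves lemma 1.

We will also use the following *coupling bound*, which follows from assumption 2. If the parameters of $H+1$ consecutive steps are each changed by at most $x$, even adaptively, the law of those steps changes by $\tilde O(x)$ in total variation.

**Proposition 2.** *Let $\|\theta-\theta'\|\le\delta F$. The bridge satisfies*

$$(1-2/H)\,\tilde\pi(a|s)\le\min\{\pi(a|s;\theta),\pi(a|s;\theta')\},\tag{A.2}$$

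*and $|X_t|,|Y_t|\le7$. The state kernel of the bridge contracts total variation by a factor $1-1/(4\tau)$. Its expected average reward $\tilde\rho_t$ satisfies $|\tilde\rho_t-\rho_t(\theta')|\lesssim\delta^\alpha$.*

*If $\theta$ is played at steps $t-H,\dots,t$, from any state $s_{t-H}$, then*

$$\mathbb EX_t=\tilde\rho_t-\rho_t(\theta)+O(\varepsilon),\qquad\mathbb E|X_t|\lesssim\delta,\qquad\mathbb EX_t^2\lesssim\delta^\alpha.$$

*If $\theta'$ is played instead, then*

$$\mathbb EY_t=\rho_t(\theta')-\tilde\rho_t+O(\varepsilon),\qquad\mathbb E|Y_t|\lesssim\delta^\alpha.$$

*Proof.* Fix a state and write $\pi,\pi'$ for the two densities. The normalizing constant of the bridge is $1-\iota$, where

$$\iota=\int\big(\pi'-(1+1/H)\pi\big)_+\le C_1\delta F/2\le1/(2H).$$

This gives equation A.2. The products in $X_t$ and $Y_t$ are therefore at most $(1-2/H)^{-H-1}\le8$.

Where $\pi'\ge(1+1/H)\pi$, we have $\pi'-\pi\le4(H+1)(\sqrt{\pi'}-\sqrt\pi)^2$. Hence $\iota\lesssim\delta^\alpha$ by assumption 5.

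Since $\|\tilde\pi-\pi'\|_1\le2\iota$, the contraction factor of the bridge is at most $e^{-1/\tau}+1/H\le1-1/(4\tau)$. All three policies thus mix to within $O(\varepsilon)$ in $H$ steps.

Let $\mathbb P,\mathbb P',\tilde{\mathbb P}$ be the laws of the $H+1$ steps under the three policies, from a common state. The two products are $\mathrm d\tilde{\mathbb P}/\mathrm d\mathbb P$ and $\mathrm d\tilde{\mathbb P}/\mathrm d\mathbb P'$, which gives both means. Also

$$\mathbb E|X_t|\le\|\tilde{\mathbb P}-\mathbb P\|_1\lesssim\delta,\qquad\mathbb E|Y_t|\le\|\tilde{\mathbb P}-\mathbb P'\|_1\lesssim\delta^\alpha.$$

The latter also bounds $|\tilde\rho_t-\rho_t(\theta')|$.

Finally, let $\mathrm{Hel}^2$ denote squared Hellinger distance. Because the likelihood ratio is at most 8,

$$\mathbb EX_t^2\le(1+\sqrt8)^2\,\mathrm{Hel}^2(\tilde{\mathbb P},\mathbb P)\le15(H+1)\sup_s\mathrm{Hel}^2(\tilde\pi,\pi).$$

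Here $\mathrm{Hel}^2(\tilde\pi,\pi)\le4\iota+2\,\mathrm{Hel}^2(\pi',\pi)\lesssim\delta^\alpha$. ∎

**Conditioning.** Let $\mathcal H_i$ be generated by the trajectory and coins up to block $i-17$, the alarms up to block $i-16$, and the draws $u_j$ with $j\le i-14$. A draw includes the auxiliary randomness used to make it. Then $\mathcal H_i$ determines $p_j$ for $j\le i+3$. In particular, it determines $G_i$ and

$$\Upsilon_i=\sum_{j=i-4}^{i+2}\|p_{j+1}-p_j\|_1.$$

We have $\mathbb E\sum_{i=1}^n\Upsilon_i\le7\mathcal V$ and $\|m_i-m_{i-1}\|\le F\Upsilon_i$.

Given $\mathcal H_i$, the later alarms, the later coins, and $u_{i-13},\dots,u_{i+3}$ are independent and have their stated laws. Beyond $\mathcal H_i$, the events $E_i^b$ and the nominal parameters on $B_{i-1}\cup B_i$ involve only $u_{i-4},\dots,u_{i+3}$ and the alarms from block $i-13$ on.

Let $\mathcal H_i^+$ add to $\mathcal H_i$ all alarms, all coins, and the draws up to $u_{i+3}$. For $t\in B_i$, let $\mathbb E_t$ denote expectation given $\mathcal H_i^+$ and the trajectory up to the state $s_{t-H}$. Under this conditioning, the process continues from $s_{t-H}$ by the MDP dynamics. The variables $X_j,Y_j$ of block $i$ with $j<t-H$ are known.

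## Appendix B: The Base Learner and Proof of Lemma 2

The next two propositions are proved in appendixes E and F.

**Proposition 3.** *There are an $\mathcal H_i$-measurable function $\tilde G_i$ with $\|G_i-\tilde G_i\|_\infty\le\bar Z$ and an $\mathcal H_i$-measurable number $b_i\lesssim\Upsilon_i+K\varepsilon$ such that, for all $u$,*

$$\big|\mathbb E[\hat G_i(u)\mid\mathcal H_i]-\tilde G_i(u)\big|\le b_i,\qquad\big|\mathbb E[v_i\mid\mathcal H_i,\text{draw }i]-(G_i-\tilde G_i)(u_i)\big|\le b_i.$$

*Moreover, $\|\hat G_i\|_\infty\lesssim K$ and $\mathbb E[\hat G_i(u)^2\mid\mathcal H_i]\lesssim G_i(u)^2+Z^2$.*

By John's theorem, we may choose coordinates on the affine hull of $\Theta$ in which $\Theta$ contains the unit ball and lies in the ball of radius $N$. In these coordinates, let $\mathcal Y\subset\Theta$ be an $\varepsilon$-net of $\Theta$ with $\log|\mathcal Y|\lesssim1$. Some $y^*\in\mathcal Y$ is within $\varepsilon$ of $(1-\varepsilon)\theta^*$, so concavity gives

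$$G_i(y^*)\ge G_i(\theta^*)-2\varepsilon K.\tag{B.1}$$

**Proposition 4.** *There is $\Gamma$ with $1\le\Gamma\lesssim1$ for which the following holds. For every distribution $q$ on $\mathcal Y$, there are a subset $\mathcal C$ of its support with $q(\mathcal C)\ge1/2$, a distribution $\nu$ on $\Theta$, and a function $\ell:\Theta\times\mathcal C\to[-\Gamma,\Gamma]$ such that*

$$\sum_{y\in\mathcal C}q(y)\ell(u,y)=q(\mathcal C)\quad\text{for all }u,$$

*and, for all $y\in\mathcal C$ and all bounded concave $G$,*

$$\langle\nu,\ell(\cdot,y)\rangle=1,\qquad\langle\nu,G\,\ell(\cdot,y)\rangle\ge G(y)-6\varepsilon\|G\|_\infty.$$

**The base learner.** As in Bubeck et al. (2017), we combine exponential weights with a kernel estimator. The weights on $\mathcal Y$ are

$$q_i(y)\propto\exp\Big(\eta\sum_{j\le i-20}\hat g_j(y)\Big),$$

where $\hat g_j=0$ for $j\le0$. The learner keeps an ordered list of disjoint *cells* $\mathcal C_1,\mathcal C_2,\dots$, initially empty. Points in no cell form the *remainder*. Let $\mathcal T_k=\mathcal Y\setminus(\mathcal C_1\cup\dots\cup\mathcal C_{k-1})$ and $w_*=20000\,\eta\Gamma^2\bar Z$. Round $i$ has four steps.

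1. A cell $\mathcal C_k$ created in round $i_0$ *expires* if
$$q_i(\mathcal C_k)<q_i(\mathcal T_k)/4\qquad\text{or}\qquad\eta\sum_{j=i_0-19}^{i-20}\max_{\mathcal C_k}|\hat g_j|>\frac1{8\Gamma}.\tag{B.2}$$
Return the first expired cell and all later cells to the remainder.

2. While the remainder has $q_i$-mass at least $w_*$, apply proposition 4 to $q_i$ conditioned on the remainder. Append the resulting cell $\mathcal C_k$ and store its $\nu_k,\ell_k$.

3. Let $w_k=q_i(\mathcal C_k)$ and $\varrho_k(u)=\sum_{y\in\mathcal C_k}q_i(y)\ell_k(u,y)$. Let $p_i$ be the sum of the measures $\varrho_k\nu_k$ and the restriction of $q_i$ to the remainder. Draw $u_i$ from this mixture, and record its component $k_i$.

4. When the feedback of block $i$ arrives, use the cells of round $i$ to set
$$\hat g_i(y)=\langle\nu_k,\hat G_i\,\ell_k(\cdot,y)\rangle+\mathbb 1\{k_i=k\}\frac{v_i\,\ell_k(u_i,y)}{\varrho_k(u_i)},\qquad y\in\mathcal C_k.$$
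On the remainder, set $\hat g_i(y)=\hat G_i(y)+\bar Z$.

**Properties of the cells.** During the life of a cell, its unnormalized weights change by factors within $e^{\pm1/(8\Gamma)}$. Its conditional distribution therefore moves by at most $1/(2\Gamma)$ in $\|\cdot\|_1$. By proposition 4, $w_k/2\le\varrho_k\le3w_k/2$ and $\langle\nu_k,\varrho_k\rangle=w_k$. Hence $p_i$ is a probability distribution.

The first cell stays the same throughout the life of any other cell, and its mass stays in $[1/4,1]$. The mass of every cell thus stays within a factor $4e^{1/4}<6$ of its initial value. In particular, $w_k\ge w_*/12$. Since $q_i(\mathcal T_{k+1})\le\frac34q_i(\mathcal T_k)$, there are $\tilde O(1)$ cells in each round.

Define $e_i\ge|\hat g_i|$ by

$$e_i(y)=\Gamma\langle\nu_k,|\hat G_i|\rangle+2\Gamma\bar Z\,\mathbb 1\{k_i=k\}/w_k\qquad(y\in\mathcal C_k),$$

and by $e_i=|\hat G_i|+\bar Z$ on the remainder. For large enough $\Xi_0$, we have $w_*\le1$ and $\eta e_i\le1/(400\Gamma)$. Component $k$ is drawn with probability $w_k$, and $w_k\nu_k\le2\varrho_k\nu_k$. Proposition 3 therefore gives

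$$\mathbb E\sum_{i=1}^n\langle q_i,e_i^2\rangle\lesssim nZ^2+Q.\tag{B.3}$$

The bound on $\eta e_i$ also gives $q_j\le2q_i$ for $|i-j|\le40$, and

$$|q_{j+20}(y)-q_{j+19}(y)|\lesssim\eta\,q_j(y)\big(e_j(y)+\langle q_j,e_j\rangle\big).\tag{B.4}$$

**Bound on $\mathcal V$.** Let $\mathcal T$ be the complement of the cells that survive from round $i-1$ to round $i$. Then

$$\|p_i-p_{i-1}\|_1\le(\Gamma+1)\|q_i-q_{i-1}\|_1+2q_{i-1}(\mathcal T).$$

If no cell expires, $q_{i-1}(\mathcal T)<w_*$. Otherwise, suppose that the first expired cell $\mathcal C_k$ was created in round $i_0$ with mass $w$. Then $q_{i-1}(\mathcal T)\le4q_{i-1}(\mathcal C_k)\le24w$. We charge $w$ to the rounds in which the cell was alive:

- Suppose that the first condition in equation B.2 holds. The quantity $q_j(\mathcal C_k)-q_j(\mathcal T_k)/4$ has fallen from at least $w/2$ to below zero. Hence $w\le2\sum_{j=i_0}^{i-1}\|q_{j+1}-q_j\|_1$.
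- Suppose that the second condition holds. The terms with $j<i_0$ contribute at most $1/(16\Gamma)$. For the other terms, $e_j$ is constant on the cell and $q_j(\mathcal C_k)\ge w/6$. Hence $w\le96\Gamma\eta\sum_{j=i_0}^{i-20}\langle q_j,e_j\rangle$.

Each round is charged by $\tilde O(1)$ cells. With equation B.4, we obtain

$$\mathcal V\lesssim\eta nZ+\eta\,\mathbb E\sum_{i=1}^n\langle q_i,e_i\rangle.$$

Since $Z\langle q_i,e_i\rangle\le Z^2+\langle q_i,e_i^2\rangle$, equation B.3 gives $Z\mathcal V\lesssim\eta(nZ^2+Q)$.

**Bound on $\mathcal R$.** The distributions $q_{i+19}$ are undelayed exponential weights. The standard inequality for them reads

$$\sum_{i=1}^n\big(\hat g_i(y^*)-\langle q_{i+19},\hat g_i\rangle\big)\le\frac{\log|\mathcal Y|}\eta+\eta\sum_{i=1}^n\langle q_{i+19},\hat g_i^2\rangle.$$

By equation B.4 and the Cauchy-Schwarz inequality,

$$|\langle q_{i+19}-q_i,\hat g_i\rangle|\lesssim\eta\sum_{j=i-19}^i\langle q_j,e_j^2\rangle,$$

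where $e_j=0$ for $j\le0$. Thus

$$\mathbb E\sum_{i=1}^n\big(\hat g_i(y^*)-\langle q_i,\hat g_i\rangle\big)\lesssim1/\eta+\eta(nZ^2+Q).\tag{B.5}$$

Now condition on $\mathcal H_i$. For $y\in\mathcal C_k$, proposition 3 shows that the mean of $\hat g_i(y)$ is within $2\Gamma b_i$ of $\langle\nu_k,G_i\ell_k(\cdot,y)\rangle$. This number is at least $G_i(y)-6\varepsilon K$. Its $q_i$-weighted sum over the cell is $\langle\varrho_k\nu_k,G_i\rangle$. On the remainder, the mean lies between $G_i(y)-b_i$ and $G_i(y)+b_i+2\bar Z$. Therefore

$$G_i(y^*)-\langle p_i,G_i\rangle\le\mathbb E\big[\hat g_i(y^*)-\langle q_i,\hat g_i\rangle\mid\mathcal H_i\big]+4\Gamma b_i+6\varepsilon K+2\bar Zw_*.$$

The expected sum of the last three terms is $\tilde O(\mathcal V+1+\eta nZ^2)$. Equations B.1 and B.5 and the bound on $\mathcal V$ complete the proof. ∎

## Appendix C: Proof of Lemma 3

**Nominal parameters.** For $t\in B_i$, let $g_t(u)=\rho_t(x_i(u))-\rho_t(m_i)$. Then $\|g_t\|_\infty\lesssim\delta$. Concavity gives

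$$\rho_t(\theta^*)-\rho_t(m_i)\le g_t(\theta^*)/\delta,\qquad\langle p_i,g_t\rangle\le0,\qquad\rho_t(\bar\theta_t)-\rho_t(m_i)\ge\lambda_tg_t(u_j).$$

Here $u_j$ is the current target, and we take $j=i$ outside excursions. Given $\mathcal H_i$, the pair $(\lambda_t,j)$ is independent of the draws. Averaging the last expression over $u_j$ therefore gives

$$\lambda_t\langle p_j,g_t\rangle\ge\lambda_t\langle p_i,g_t\rangle-\tilde O(\delta\Upsilon_i)\ge\langle p_i,g_t\rangle/\delta-\tilde O(\delta\Upsilon_i).$$

Summing over $t$, we get

$$\mathbb E\sum_t\big(\rho_t(\theta^*)-\rho_t(\bar\theta_t)\big)\le\mathcal R/\delta+\tilde O(K\delta\mathcal V).\tag{C.1}$$

**Corrections.** Condition on $\mathcal H_i^+$, and suppose that $E_i^b$ holds and the block is in the correcting mode. Let $\Delta_t=\rho_t(\theta')-\rho_t(\theta)$. Let $X_t'=X_t(\theta,\theta')-\beta$ on $B_i^\circ$, and $X_t'=0$ elsewhere.

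Since $\zeta U_t\le7\zeta K\le1$, the parameter in equation 3.2 lies between $\theta$ and $\theta'$. Its distance from $\theta$ is at most $7F\delta\zeta K$. Proposition 2, the coupling bound, and the choice of $\beta$ give, for $t\in B_i^\circ$,

$$\Delta_t-2\beta\le\mathbb E_tX_t'\le\Delta_t,\qquad\mathbb E_t|X_t'|\lesssim\delta,\qquad\mathbb E_t(X_t')^2\lesssim\beta.$$

By concavity,

$$\mathbb E[\rho_t(\theta_t)-\rho_t(\theta)]\ge\zeta\,\mathbb E[(U_{t-D-H-1})_+]\,\Delta_t\ge\zeta\,\mathbb E[(U_{t-D-H-1})_+X_t'].$$

The function $x_+^2/2$ has a 1-Lipschitz derivative, so

$$\tfrac12(U_t)_+^2-\tfrac12(U_{t-1})_+^2\le(U_{t-D-H-1})_+X_t'+|X_t'|\sum_{j=t-D-H}^t|X_j'|.$$

For $j\ge t-H$, the Cauchy-Schwarz inequality gives $\mathbb E|X_t'X_j'|\lesssim\beta$. For $j<t-H$, conditioning gives $\mathbb E|X_t'X_j'|\lesssim\delta^2$. Over the block, these products total $\tilde O(K\beta+KD\delta^2)=\tilde O(Z^2)$.

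By equation 4.2, $\mathbb EU_{iK}\ge(-1)^bG_i(u_i)-\tilde O(Z)$. Jensen's inequality and $(x-z)_+^2\ge x_+^2/2-z^2$ now give

$$\mathbb E\sum_{t\in B_i}\big(\rho_t(\theta_t)-\rho_t(\bar\theta_t)\big)\ge\frac\zeta4\big((-1)^bG_i(u_i)\big)_+^2-\tilde O(\zeta Z^2).$$

Given $\mathcal H_i$ and $u_i$, each of the cases $b=0,1$ occurs with probability at least $4^{-9}/2$. The total expected gain is therefore at least $4^{-11}\zeta Q-\tilde O(\zeta nZ^2)$. Subtracting it from equation C.1 proves the lemma. ∎

## Appendix D: Proof of Lemma 4

We bound the terms of equation A.1 using proposition 1.

- The first $H+1$ steps contribute $\tilde O(1)$.
- The change of center at the start of $B_i$ contributes $\tilde O(\Upsilon_i)$.
- The corrections in one block move the parameter a total distance of at most $2\zeta\delta F\sum_t|X_t'|$. They contribute $\tilde O(\zeta K\delta^2)$, which is $\tilde O(\zeta Z^2)$.

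The steps at which $\lambda_t$ changes remain. Fix $t\in B_i$ with $t>H+1$. For $0\le l\le K$, let $\vartheta_l(u)=m_i+(l/K)\delta(u-m_i)$. For $l\ge1$, let

$$\Phi_{t,l}(u)=\big\langle d_{\vartheta_l(u)},\ V_t^{\vartheta_{l-1}(u)}-V_t^{\vartheta_l(u)}\big\rangle.$$

This function is $\mathcal H_i$-measurable, and $\|\Phi_{t,l}\|_\infty\lesssim\delta/K$.

Condition on $\mathcal H_i^+$. Suppose that at step $t$, the value of $\lambda$ moves between $(l-1)/K$ and $l/K$ with target $u$. None of the preceding $H$ steps was corrected, because a correction requires $\lambda$ to be constant on its block and on both neighboring blocks. The parameters of those steps are thus within $\tilde O(\delta/K+\Upsilon_i)$ of $\vartheta_l(u)$.

By mixing and the coupling bound, the law of $s_t$ is within $\tilde O(\delta/K+\Upsilon_i+\varepsilon)$ of $d_{\vartheta_l(u)}$. The term of equation A.1 therefore has conditional expectation

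$$\pm\Phi_{t,l}(u)+\tilde O\Big(\frac\delta K\Big(\frac\delta K+\Upsilon_i+\varepsilon\Big)\Big).$$

The sign is positive for an outward step and negative for a return step. The errors total $\tilde O(T\delta^2/K^2+\mathcal V+1)$.

The outward step occurs exactly when an excursion starts at $t-l$. The return step occurs exactly when one starts at $t-6K+l-1$. Given $\mathcal H_i$, both events have probability $\kappa_1/K$ and are independent of the draws. The two main terms together have conditional expectation

$$\frac{\kappa_1}K\langle p_j-p_{j'},\Phi_{t,l}\rangle=\tilde O(\delta\Upsilon_i/K^2)$$

for some $j,j'\in[i-4,i+3]$. Summing over the $K^2$ pairs $(t,l)$ of each block gives $\tilde O(\mathcal V)$. ∎

## Appendix E: Proof of Proposition 3

Let $\tilde\rho_t^u$ be the expected average reward of the bridge from $m_i$ to $x_i(u)$, and put

$$\tilde G_i(u)=\sum_{t\in B_i}\big(\tilde\rho_t^u-\rho_t(m_i)\big).$$

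Proposition 2 gives $\|G_i-\tilde G_i\|_\infty\lesssim K\delta^\alpha\lesssim Z$ and $\|\hat G_i\|_\infty\lesssim K$.

Consider a block in the measuring mode on $E_i^0\cup E_i^1$. Proposition 2 applies under $\mathbb E_t$ to every $t\in B_i$ after the first $H$. The first $H$ windows reach back into the last $H$ steps of $B_{i-1}$. These steps are never corrected, but they use the center $m_{i-1}$. By the coupling bound, this changes the sum of the means by $\tilde O(\Upsilon_i)$.

The factor $2/\kappa_b$ cancels the probability of measuring on $E_i^b$. This proves both claims about means, apart from the clipping of $v_i$.

For the clipping, omit the first $H$ steps and let $\mu\lesssim\delta^\alpha$ bound $\mathbb E_t|Y_t|$. Along one residue class modulo $H+1$, successive conditioning and $e^x\le1+2x$ on $[0,1]$ give

$$\mathbb E\exp\Big(\sum_t|Y_t|/7\Big)\le e^{K\mu}.$$

With probability at least $1-(H+1)\varepsilon$, the sum of $|Y_t|$ over the whole block is therefore at most

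$$7H+7(H+1)\big(K\mu+\log(1/\varepsilon)\big)=\tilde O(Z).$$

For large enough $\bar Z=\tilde O(Z)$, clipping changes the mean by $\tilde O(K\varepsilon)$.

For the second moment, the first $H$ terms of $\sum_tX_t$ total $\tilde O(1)$. For the other terms, $\sum_t\mathbb E_tX_t=G_i(u)+\tilde O(Z)$. The variables $X_t-\mathbb E_tX_t$ are martingale differences along each residue class modulo $H+1$. Their sum thus has second moment $\tilde O(K\delta^\alpha)$, which is $\tilde O(Z^2)$. ∎

## Appendix F: Proof of Proposition 4

Here $N$ denotes the dimension of the affine hull of $\Theta$, which we may assume positive.

**The cell.** We remove outliers in the manner of Dunagan and Vempala (2004). Start with $\mathcal C$ equal to the support of $q$. Put $\hat y=(1,y)$ and

$$M=\varepsilon^2I+\sum_{y\in\mathcal C}q(y)\hat y\hat y^\top,\qquad R_0^2=2(N+1)\log\frac{2+N^2}{\varepsilon^2}.$$

While some $y\in\mathcal C$ has $\hat y^\top M^{-1}\hat y>R_0^2$, delete it and update $M$. Each deletion multiplies $\det M$ by at most $e^{-q(y)R_0^2}$. The determinant stays between $\varepsilon^{2(N+1)}$ and $(2+N^2)^{N+1}$, so the deleted mass is at most $1/2$.

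Let $y\sim q(\cdot\mid\mathcal C)$ have mean $\bar y$. Let $\omega$ be independent and uniform on the unit sphere, and put $y'=(1-\varepsilon)y+\varepsilon\omega\in\Theta$. Denote the mean of $y'$ by $\mu$ and its covariance by

$$\Sigma=(1-\varepsilon)^2\operatorname{Cov}(y)+\varepsilon^2I/N.$$

For any vector $c$, apply the Cauchy-Schwarz inequality to $\hat y$ and $(-c^\top\bar y,c)$. This gives

$$\big(c^\top(y-\bar y)\big)^2\le R_0^2\big(\varepsilon^2(1+N^2)\|c\|^2+c^\top\operatorname{Cov}(y)c\big)\lesssim c^\top\Sigma c.$$

Also $(\varepsilon c^\top\omega)^2\le Nc^\top\Sigma c$. Hence $z=\Sigma^{-1/2}(y'-\mu)$ has mean zero, identity covariance, and norm at most some $R$ with $1\le R\lesssim1$.

**The kernel.** Let $\xi$ have density $f\propto e^{-\Lambda\|\xi\|^2}$ on the unit ball. Then $\Pr(\|\xi\|>1/2)\le4^Ne^{-3\Lambda/16}$, which is at most $\varepsilon$ for some $\Lambda\lesssim1$. Put

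$$u=\mu+\Sigma^{1/2}\xi/R,\qquad h=1+\xi^\top z/R\in[0,2].$$

For fixed $\xi$, we have $\mathbb E_zh=1$ and $\mathbb E_z[hz]=\xi/R$. Therefore $u=\mathbb E_z[hy']\in\Theta$. Let $\nu$ be the law of $u$.

Fix a smooth function $\psi$ with values in $[0,1]$, compactly supported in the open unit ball and equal to 1 for $\|\xi\|\le1/2$. Define

$$\varphi=\psi(\xi)\,h\,(Rz-\xi),\qquad\ell(u,y)=\mathbb E_\omega\big[h-\operatorname{div}_\xi(f\varphi)/f\big].$$

Put $\ell=1$ off the support of $\nu$. Then $|\ell|\lesssim1$.

Since $\mathbb E_z\varphi=0$ for every $\xi$, the average of $\ell(u,y)$ over $y$ is 1. Since $\mathbb E_\xi h=1$ and $\varphi$ has compact support, its average over $u$ is also 1.

A bounded concave function is locally Lipschitz in the interior of its domain. Integration by parts and concavity give

$$\begin{aligned}\langle\nu,G\ell(\cdot,y)\rangle&=\mathbb E_{\omega,\xi}\big[h\,\big(G(u)+\psi\,\nabla G(u)^\top(y'-u)\big)\big]\\&\ge\mathbb E_{\omega,\xi}\big[h\,\big(\psi\,G(y')+(1-\psi)G(u)\big)\big]\\&\ge\mathbb E_\omega G(y')-4\varepsilon\|G\|_\infty.\end{aligned}$$

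Finally, $G(y')\ge G(y)-2\varepsilon\|G\|_\infty$. ∎

## Appendix G: Proof of Theorem 2

We prove the two terms on separate instances. The theorem follows by using the instance with the larger term.

**The term $\sqrt{DT}$.** This argument is standard (Weinberger & Ordentlich, 2002). Take one state, $\Theta=[0,1]$, and $a\sim\mathrm{Bernoulli}((1+\theta)/3)$. Let $r_t(a)=(1+\chi_ta)/2$, where the random signs $\chi_t$ are constant on consecutive groups of $D+1$ steps and independent between groups. Assumptions 1 to 5 hold for every $\alpha$.

With either kind of delay, $a_t$ is independent of $\chi_t$, so the learner earns $T/2$ on average. The best parameter earns $T/2+\frac16\mathbb E(\sum_t\chi_t)_+$ on average. By Khintchine's inequality, the difference is at least $c\sqrt{(D+1)T}$. This also proves the lower bound of theorem 3.

**The policy model for the first term.** Let $c_1>0$ be a small absolute constant. Let $w$ be the largest number of the form $2^{-j}$ with $w^{6+3\alpha}T\log^3T\le c_1$. Put

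$$\gamma=w^{\alpha-1},\qquad\mu=w^{3+\alpha},\qquad k=\lceil w^{-\alpha}\rceil,\qquad L_0=\mu\gamma T=w^{2+2\alpha}T.$$

Then $L_0\ge c\,T^{(4+\alpha)/(6+3\alpha)}(\log T)^{-3/2}$.

Let $\Theta=[0,1]$. An action $a=(z,b,g,g')$ is generated as follows:

- $z$ is uniform on $[-1,2/\gamma-1)$.
- Given $z$, the bit $b$ equals 1 with probability $\sin^2(\frac\pi2f_\theta(z))$, where $f_\theta(z)$ is $(\theta-z)/w$ clipped to $[0,1]$.
- $g$ and $g'$ are $\mathcal N(\theta,1)$, independent of each other and of $(z,b)$.

The first state is 0, and the next state is always $g'$. Assumption 1 therefore holds.

Write $x=|\theta-\theta'|$. We have $\int|f_\theta-f_{\theta'}|\,\mathrm dz=x$ and $|f_\theta-f_{\theta'}|\le\min\{1,x/w\}\le(x/w)^{\alpha-1}$. The two laws of $(z,b)$ thus have squared Hellinger distance at most $\frac{\pi^2}8x^\alpha$. Also

$$\mathbb E_\theta b=\frac\gamma2(\theta+1-w/2).$$

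Since $f_\theta$ increases with $\theta$, the $\|\cdot\|_1$ distance between these laws is $\gamma x$. Each gaussian coordinate adds at most $x^2/4$ to the first distance and $x$ to the second. Hence assumptions 2 and 5 hold with $C_1=3$ and $C_2=2$.

**The rewards.** Split time into groups of $k$ steps. Let $\mathcal I$ consist of $[-1,1)$ and the half-open intervals of length at least $w$ obtained from it by repeated halving. For $t$ in group $j$, define

$$W_t(z)=\sigma\Big(\xi_t+\sum_{I\in\mathcal I:\,z\in I}\xi_{j,I}\Big),$$

where all the $\xi$'s are independent standard gaussians. Dekel et al. (2014) use noise on many scales of time. Here the scales are in the action space.

There are at most $T^2$ distinct variables $W_t(z)$, each of variance $O(\sigma^2\log T)$. Take $\sigma=c_0/\log T$ with a small absolute constant $c_0$. With probability at least $1-1/T$, all of them lie in $[-1/4,1/4]$. Let $\bar W_t$ be $W_t$ clipped to that interval. For a sign $\chi$, set

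$$r_t(s,a)=\tfrac12+\bar W_t(z)+\chi\mu b+\tfrac18\cos(s-g).$$

For large $T$, these rewards lie in $[0,1]$. For every realization of the noise, $\rho_t$ is affine with slope $\chi\mu\gamma/2$.

**The cost of moving.** Let $t\ge2$. Because of the delay, $(\theta_{t-1},\theta_t)$ is independent of the two noises $g'_{t-1}-\theta_{t-1}$ and $g_t-\theta_t$. Consequently,

$$\mathbb E\cos(s_t-g_t)=e^{-1}\,\mathbb E\cos(\theta_t-\theta_{t-1}).$$

Put $M=\sum_{t\ge2}(\theta_t-\theta_{t-1})^2$ and $\theta^\chi=(1+\chi)/2$. Since $1-\cos x\ge x^2/3$ on $[-1,1]$, the regret averaged over $W$ is at least

$$\frac{\mu\gamma}2\,\mathbb E_\chi\sum_t|\theta_t-\theta^\chi|+\frac1{66}\mathbb E_\chi M-1.$$

Suppose that this is at most $L_0/100$ for both signs. For large $T$, we then have $\mathbb E_\chi M\le2L_0$ and $\mathbb E_\chi\sum_t|\theta_t-\theta^\chi|\le T/25$. By Markov's inequality, the probabilities of the event $\sum_t\theta_t>T/2$ under the two signs differ by at least $0.84$.

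Now remove the clipping, and extend the learner arbitrarily to rewards outside $[0,1]$. This changes a run with probability at most $1/T$, and $M\le T$ always. In the unclipped model, the two probabilities therefore differ by at least $0.8$, and $\mathbb E_+M\le3L_0$. We show that this is impossible.

**The information gained.** Fix the learner's randomness and all the randomness used to generate actions, including $z_1,\dots,z_T$. Put

$$O_t=W_t(z_t)+\chi\mu b_t.$$

Then $\theta_t$ and $b_t$ are functions of $O_1,\dots,O_{t-1}$, and these functions do not depend on $\chi$.

The vector $(W_t(z_t))_t$ equals $\sigma\mathsf B\xi$ for a zero-one matrix $\mathsf B$ of full row rank. Write $\mathsf B\mathsf B^\top=\mathsf L\mathsf L^\top$ with $\mathsf L$ lower triangular. The vector $\mathsf L^{-1}O$ is white noise of variance $\sigma^2$ plus the predictable drift $\chi\mu\mathsf L^{-1}b$, where $b=(b_t)_t$. We apply the chain rule and then average over the fixed randomness. The divergence between the two joint laws is

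$$\mathrm{KL}=\frac{2\mu^2}{\sigma^2}\mathbb E_+\|\mathsf L^{-1}b\|^2=\frac{2\mu^2}{\sigma^2}\mathbb E_+\min\{\|v\|^2:\mathsf Bv=b\}.\tag{G.1}$$

We construct a solution $v$. Let $\theta_t^\circ$ be the first parameter in the group of $t$, rounded down to a multiple of $w$. The interval $[-1,\theta_t^\circ)$ is a disjoint union of $O(\log T)$ members of $\mathcal I$. In each group, give these intervals coefficient 1 and the others coefficient 0. Give $\xi_t$ the coefficient $b_t-\mathbb 1\{z_t<\theta_t^\circ\}$. Then $\mathsf Bv=b$.

Both $\theta_t$ and $\theta_t^\circ$ are chosen before $z_t$ is drawn. Given them, the coefficient of $\xi_t$ is nonzero with probability at most $\frac\gamma2(|\theta_t-\theta_t^\circ|+w)$. Moreover,

$$\mathbb E_+\sum_t|\theta_t-\theta_t^\circ|\le Tw+k\,\mathbb E_+\sum_{t\ge2}|\theta_t-\theta_{t-1}|\le Tw+k\sqrt{3TL_0}=O(Tw).$$

It follows that

$$\mathbb E_+\|v\|^2=O\big(\lceil T/k\rceil\log T+\gamma wT\big)=O(w^\alpha T\log T).$$

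Equation G.1 gives $\mathrm{KL}=O(w^{6+3\alpha}T\log^3T)$, which is at most 1 for small $c_1$. By Pinsker's inequality, the two probabilities differ by at most $1/\sqrt2<0.8$, a contradiction. Hence some sign and some realization of $W$ give regret greater than $L_0/100$. ∎

## Appendix H: Proof of Lemma 5

We count the labels as part of the trajectory. Trial steps are never corrected. At a trial step in $B_i$ with target $u$, the parameter is therefore $m_i$ or $x_i(u)$, and equation A.2 shows that equation 3.3 is a probability.

Given the past and the current state, the step is clean with probability exactly $1-2/H$. Given also that it is clean, its action has law $\tilde\pi$. The labels that determine $\lambda_t$ on $B_i$ are thus independent coin flips, and they are independent of $\mathcal H_i^+$.

Appendixes B, C, and E use only two properties of $\lambda_t$. It equals $b$ on $B_{i-1}\cup B_i\cup B_{i+1}$ when $E_i^b$ holds, and on $B_i$ it is independent of the draws given $\mathcal H_i$. Both remain true, so lemmas 1 to 3 hold.

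In equation A.1, the initial steps, the changes of center, and the corrections are bounded as in appendix D. A trial succeeds with probability $\chi_0=(1-2/H)^H\ge1/8$. All $H$ trials therefore fail with probability at most $\varepsilon$, and forced jumps contribute $\tilde O(1)$.

Consider a jump at $t\in B_i$, with target $u$, that follows a successful trial. The probability of a clean label does not depend on the state. Conditionally on $\mathcal H_i^+$ and on this jump, the preceding $H$ steps therefore follow the bridge policy. Steps in $B_{i-1}$ use the bridge with center $m_{i-1}$. Since the normalizing constants are at least $1/2$, assumption 2 shows that the two bridges differ by $\tilde O(\Upsilon_i)$ in total variation.

Let $\tilde d_u$ be the stationary distribution of the bridge from $m_i$ to $x_i(u)$. By proposition 2, the law of $s_t$ is within $\tilde O(\Upsilon_i+\varepsilon)$ of $\tilde d_u$, whatever the direction of the jump. The jump contributes

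$$\pm\Phi_t(u)+\tilde O(\Upsilon_i+\varepsilon),\qquad\Phi_t(u)=\big\langle\tilde d_u,\ V_t^{m_i}-V_t^{x_i(u)}\big\rangle,$$

with a positive sign for an outward jump and a negative sign for a return.

An outward jump at $t$ after trial $l$ requires an excursion starting at $t-lH-1$. A return requires one starting $5K$ steps earlier. Given $\mathcal H_i$, both jumps have probability

$$(\kappa_1/K)\,\chi_0(1-\chi_0)^{l-1}$$

and are independent of the draws. Their main terms combine to this probability times $\langle p_j-p_{j'},\Phi_t\rangle$ for some $j,j'\in[i-4,i+3]$, and this inner product is $\tilde O(\Upsilon_i)$. Summing over $l$, over $t\in B_i$, and over the blocks gives $\tilde O(\mathcal V+1)$. ∎
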